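\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\kst}{\kappa_{\rm st}}
\newcommand{\kun}{\kappa_{\rm un}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\title{Exact Memory and Spurious-Free Phases in Dense Oscillatory Associative Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how many random patterns a high-order Winfree network can hold as its only stable binary states. For the exponential model the boundary is $M\asymp2^{5N/6}/N$, which lies inside the mixed phase, and at $M\sim t\,2^{5N/6}/N$ the property is attainable with limiting probability $\exp(-t^6/720)$. For the polynomial model of order $m\ge3$, we compute the largest stability margin among all unstored patterns. It is a non-monotone function of the load and gives the boundary $M\sim N^{m-1}/[2m(2m-3)!!\ln N]$. For both models, we further find the sharp load up to which modulation removes every unstored attractor, binary or not, except one blank state.
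\end{abstract}

\section{Introduction}

An associative memory should settle into the patterns it was given and into nothing else. The Hopfield network~\cite{hopfield} and its dense generalizations store $M$ random patterns of $N$ bits as minima of an energy. The patterns remain fixed points up to loads of order $N^{m-1}/\ln N$ for interactions of order $m$~\cite{baldi,krotov,demircigil}, and up to exponential loads for exponential interactions~\cite{demircigil}. These energies also have spurious minima. Amit \textit{et al.}\ found mixtures of several patterns in the pairwise model~\cite{ags}, and Gayrard proved that such mixtures are fixed points of the polynomial and exponential models under explicit bounds on the load~\cite{gayrard}.

Analog networks offer ways to destabilize spurious states. Roudi and Treves observed in a mean-field analysis that threshold-linear units seldom support symmetric mixtures~\cite{roudi}. For oscillators, Nishikawa \textit{et al.}\ used a second harmonic to separate stored patterns from typical unstored ones~\cite{nishikawa}. Rigorous stability criteria followed for orthogonal patterns~\cite{zhao}, and all unstored patterns can be made unstable when two patterns are stored~\cite{lizhaozhou,zhaozhou}. The honeycomb network of Ogranovich \textit{et al.}\ has up to about $1.32^N$ stable states and no spurious ones, but its states are fixed by the graph and cannot be prescribed~\cite{ogranovich}. Recently, Liu and Li~\cite{liuli} extended the pairwise Winfree memory of Li and Zhao~\cite{lizhao} to polynomial and exponential interactions. They call the memory perfect if the \emph{proportions} of unstable stored patterns and of stable unstored patterns both vanish. From this criterion they obtain a ferromagnetic phase (FM), a mixed phase (MP) and a spin-glass phase (SG).

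A vanishing proportion of $2^N$ patterns can still far outnumber the memories. In this work, we ask when the stability dichotomy of Ref.~\cite{liuli} holds without a single exception. We say that the network has \emph{exact memory} if every stored pattern is stable and every other binary pattern is unstable. We say that its landscape is \emph{clean} if, in addition, all non-binary equilibria are unstable except one stable blank state, whose phases are all close to $\pm\pi/2$.

Table~\ref{tab} gives the sharp boundaries of both properties. In the polynomial model, exact memory lasts as long as the stored patterns are all stable, because crosstalk destabilizes the binary mixtures before it destabilizes any memory. In the exponential model, the boundary is set by rare clusters of six nearly equal patterns. It occurs at about $1.782^N$, strictly between the FM--MP boundary $1.762^N$ and the MP--SG boundary $1.964^N$ of Ref.~\cite{liuli}. To our knowledge, these are the first such boundaries for a Hebbian oscillator network with a growing number of random patterns.

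The proofs borrow three ideas. The separation of large overlaps and the energy barriers go back to Newman~\cite{newman}, and contraction estimates for crosstalk to Koml\'os and Paturi~\cite{komlos}. Thresholds governed by small clusters are familiar for random codes~\cite{guruswami}. None of the asymptotic derivations of Ref.~\cite{liuli} is assumed.

\begin{table}[tbp]\centering
\caption{Asymptotic boundaries $M(N)$. The last column is from Ref.~\cite{liuli}.}
\label{tab}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lccc}\toprule
Model & Clean landscape & Exact memory & FM$\to$MP\\\midrule
Even Winfree & $\frac{(1-2^{1-m})^2N^{m-1}}{2m(2m-3)!!\ln N}$ & $\frac{N^{m-1}}{2m(2m-3)!!\ln N}$ & $\frac{N^{m/2}}{(m-1)!!}$\\
Odd Winfree & $\frac{(1-2^{1-m})^2N^{m-1}}{2m(2m-3)!!\ln N}$ & $\frac{N^{m-1}}{2m(2m-3)!!\ln N}$ & $\frac{N^{m-1}}{2(2m-3)!!\ln N}$\\
Exponential Winfree & $\asymp2^{5N/6}/N$ & $\asymp2^{5N/6}/N$ & $\sim1.762^N$\\
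\bottomrule\end{tabular}
\end{table}

\section{Exact-memory boundaries}

We first express exact memory through two extremal margins. Let $\xi^1,\dots,\xi^M$ be independent and uniform in $\{\pm1\}^N$. We identify a state with $y=(\cos\theta_p)_p\in Q=[-1,1]^N$ and put
\[
\Phi(y)=\sum_{\mu=1}^MF(\langle\xi^\mu,y\rangle),\qquad H=\Phi-\E\Phi .
\]
Here $F(x)=x^m/(mN^{m-1})$ with fixed $m\ge3$, or $F(x)=e^{x-N}$. For even $m$, the negatives $-\xi^\mu$ also count as stored. By symmetry, $\bar s=\eta_p\,\partial_p\E\Phi(\eta)\ge0$ is the same for all binary $\eta$ and all $p$. The dynamics is $\dot\theta=-\nabla_\theta U$, where
\begin{equation}\label{U}
U=-H+\frac\kappa2|y|^2\quad\text{(polynomial)},\qquad
U=-\Phi+\frac{\kappa+\bar s}{2}|y|^2\quad\text{(exponential)}.
\end{equation}
For the exponential and odd models, this is the baseline field $-\epsilon\sin\theta_p\cos\theta_p$ of Ref.~\cite{liuli} with $\epsilon=-\kappa-\bar s$. For the even model it includes the self-energy compensation $\E\Phi$ of that paper. At binary states the Jacobian is always that of the baseline field.

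An equilibrium is \emph{stable} if all eigenvalues of its Jacobian are negative, \emph{unstable} if one is positive, and \emph{semistable} if it is not unstable. Call $p$ \emph{free} if $|y_p|<1$. Since the Hessian in $\theta$ has entries $\sin\theta_p\sin\theta_j\,\partial_p\partial_jU-\delta_{pj}y_p\partial_pU$, a state is a semistable equilibrium exactly when
\begin{equation}\label{kkt}
\partial_pU=0\ \ (p\text{ free}),\qquad y_p\partial_pU\le0\ \ (p\text{ not free}),\qquad \nabla^2U\succeq0\text{ on the free sites}.
\end{equation}
Every local minimum of $U$ on $Q$ is semistable. At a binary state $\eta$, the Jacobian is diagonal with entries $\kappa-s_p(\eta)$, where $s_p(\eta)=\eta_p\partial_pH(\eta)$. Define the margins
\[
s(\eta)=\min_ps_p(\eta),\qquad \kst=\min_{\eta\text{ stored}}s(\eta),\qquad \kun=\max_{\eta\text{ unstored}}s(\eta).
\]
Exact memory holds if and only if $\kun<\kappa<\kst$.

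An event holds \emph{with high probability} (w.h.p.) if its probability tends to one, and \emph{with overwhelming probability} if its complement has probability $N^{-\omega(1)}$. Constants $C$ depend only on $m$. Besides the Hoeffding, Chernoff and Khintchine inequalities, we use the following results.
\begin{itemize}
\item \emph{Bernstein}~\cite[Thm.~2.10]{blm}. If the $X_\mu$ are independent and $\sum\E|X_\mu|^j\le j!\,Vb^{j-2}/2$ for all $j\ge2$, then $|\sum(X_\mu-\E X_\mu)|\le\sqrt{2Vx}+bx$ with probability at least $1-2e^{-x}$.
\item \emph{Hypercontractivity}~\cite[Thm.~9.23]{odonnell}. A polynomial $Z$ of degree at most $d$ in independent signs satisfies $\Prob(|Z|>x\|Z\|_2)\le\exp(-dx^{2/d}/2e)$ for $x\ge(2e)^{d/2}$.
\item \emph{Kolmogorov's converse}~\cite[Lemma~8.1]{lt}. For independent signs $x_\mu$, let $V=\sum W_\mu^2$. If $t^2/V\to\infty$ and $t\max|W_\mu|/V\to0$, then $\Prob(\sum W_\mu x_\mu>t)\ge e^{-(1+o(1))t^2/2V}$.
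\item \emph{Chen--Stein}~\cite[Thm.~1]{agg}. Let $X$ be a sum of indicators, each independent of the family of indicators outside its neighborhood. Then $|\Prob(X=0)-e^{-\E X}|\le b_1+b_2$. Here $b_1$ sums the products of the means over neighboring pairs, including equal ones, and $b_2$ sums the means of the products over distinct neighboring pairs.
\end{itemize}

\subsection*{The polynomial model}

We measure the load by
\[
\sigma_N^2=\frac{2(2m-3)!!\,M\ln N}{N^{m-1}},
\]
so that the FM--MP boundary of the odd model is $\sigma_N=1$.

\begin{theorem}\label{poly}
Let $M\ge3$ and $\sigma_N\to\sigma\in[0,\infty)$. Then, in probability,
\begin{equation}\label{curve}
\kst\to1-\sqrt m\,\sigma,\qquad
\kun\to\max\bigl\{0,\ 2^{1-m}-\sigma,\ \min(\sqrt m\,\sigma-1,\ 1-\sigma)\bigr\}.
\end{equation}
Hence, w.h.p., some $\kappa$ gives exact memory if $\sigma<m^{-1/2}$, and none does if $\sigma>m^{-1/2}$. W.h.p.\ none does if $\sigma_N\to\infty$ and $M\le N^m$.
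\end{theorem}

At low load, the most stable spurious states are majorities of three patterns. Their margin vanishes at $\sigma=2^{1-m}$. From there until $\sigma=m^{-1/2}$, every sufficiently small fixed $\kappa>0$ gives exact memory. Spurious states with positive margin then reappear one bit away from stored patterns, and vanish again at $\sigma=1$.

Write $a_\mu(y)=\langle\xi^\mu,y\rangle/N$. For a set $I$ of pattern indices, let $H_I=H-\frac Nm\sum_{\mu\in I}a_\mu^m$, so that
\begin{equation}\label{split}
\nabla H(y)=\sum_{\mu\in I}a_\mu(y)^{m-1}\xi^\mu+\nabla H_I(y).
\end{equation}
Put $\delta=(\ln N)^{-1/4}$ and $K=\lceil2\delta^{-2}\rceil$. The \emph{cell} of $x\in\{\pm1\}^I$ is the set of sites $p$ whose column $\xi_p^I=(\xi^\mu_p)_{\mu\in I}$ equals $x$. For $M\le N^m$, Chernoff's inequality and a union bound show that w.h.p.
\begin{equation}\label{cells}
\text{every cell with $|I|\le2K$ has }(1+O(N^{-1/3}))\,2^{-|I|}N\text{ sites.}
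\end{equation}
Distinct patterns then have overlap $O(N^{-1/3})$, and $\|N^{-1}\sum_{\mu\in I}\xi^\mu\xi^{\mu\top}\|\le1+o(1)$ for $|I|\le2K$. In particular, $I(y)=\{\mu:|a_\mu(y)|>\delta\}$ has fewer than $K$ elements for every $y\in Q$.

We first bound the crosstalk uniformly over the cube.

\begin{lemma}\label{hess}
If $\sigma_N$ is bounded, then w.h.p., for all $y\in Q$ and $|I|\le K$,
\[
\|\nabla^2H_I(y)\|\le C\Bigl(\delta+\max_{\mu\notin I}|a_\mu(y)|\Bigr).
\]
Thus $\nabla H_I$ is $C(\delta+\alpha)$-Lipschitz on the convex set $\{y\in Q:\max_{\mu\notin I}|a_\mu(y)|\le\alpha\}$. This set contains $0$, where $\nabla H_I$ vanishes.
\end{lemma}

\begin{proof}
For binary $\eta^1,\dots,\eta^{m-2}$, let $b_\mu=\prod_ia_\mu(\eta^i)$ and $\tilde b_\mu=b_\mu\mathbf 1\{|b_\mu|\le2\delta\}$. For a unit vector $u$ and $j\ge2$, the H\"older and Khintchine inequalities give
\[
\E\bigl|\tilde b_\mu\langle\xi^\mu,u\rangle^2\bigr|^j\le(2\delta)^{j-2}\|b_\mu\|_4^2\,\|\langle\xi^\mu,u\rangle\|_{4j}^{2j}\le j!\,CN^{2-m}(C\delta)^{j-2}.
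\]
Apply Bernstein's inequality with $x=CN$, and take a union bound over all $\eta^i$ and a $\frac14$-net of at most $9^N$ unit vectors. Since $\sqrt{M/N^{m-1}}=O(\delta^2)$, w.h.p.\ all the matrices
\[
\tilde T=N^{-1}\sum_\mu\bigl(\tilde b_\mu\xi^\mu\xi^{\mu\top}-\E[\tilde b_\mu\xi^\mu\xi^{\mu\top}]\bigr)
\]
have norm at most $C\delta$.

Now fix the patterns, $y$ and $I$, and put $I'=I\cup I(y)$. Draw the $\eta^i$ independently, with independent coordinates and mean $y$. By multilinearity, $\nabla^2H_{I'}(y)/(m-1)$ is the average over this draw of
\[
T=N^{-1}\sum_{\mu\notin I'}b_\mu\xi^\mu\xi^{\mu\top}-N^{-1}M\,\E[b_1\xi^1\xi^{1\top}].
\]
Always $\|T\|\le2M$. Except with probability $2Me^{-\delta^2N/2}$, we have $|a_\mu(\eta^1)|\le2\delta$, and so $b_\mu=\tilde b_\mu$, for all $\mu\notin I'$. In that case $T$ differs from $\tilde T$ by the terms $\mu\in I'$, of total norm at most $3\delta$, and by an expectation of norm at most $2Me^{-2\delta^2N}$. Hence $\|\nabla^2H_{I'}(y)\|\le C\delta$. Restoring the terms in $I'\setminus I$ adds at most $C\max_{\mu\notin I}|a_\mu(y)|$.
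\end{proof}

Next we describe all semistable states up to an error $o(\sqrt N)$. Let $\sat(u)=\max\{-1,\min\{u,1\}\}$, and let $\E_x$ denote the average over uniform signs $x_i$.

\begin{lemma}\label{macro}
Fix $\kappa>0$. Take a sequence of tasks with $N\to\infty$ that satisfy \eqref{cells} and Lemma~\ref{hess}, and a semistable state $y$ for each. Along a subsequence there are index sets $I$ of a fixed size $k\ge0$ such that $\max_{\mu\notin I}|a_\mu(y)|\to0$ and the overlaps in $I$ converge to positive numbers $a_1,\dots,a_k$. (For even $m$, we first replace some $\xi^\mu$ by $-\xi^\mu$.) With $h(x)=\sum_ia_i^{m-1}x_i$,
\begin{equation}\label{shape}
\sum_p\bigl(y_p-\sat(h(\xi_p^I)/\kappa)\bigr)^2=o(N),\qquad a_i^{m-1}\ge\kappa\quad\text{for all }i.
\end{equation}
If $k=1$, then $a_1=1$. If $k\ge2$, then $\min_ia_i\le1/2$.
\end{lemma}

\begin{proof}
By \eqref{kkt}, $y_p=\sat(\partial_pH(y)/\kappa)$. Lemma~\ref{hess} gives $|\nabla H_{I(y)}(y)|\le C\delta\sqrt N$. So \eqref{split} and \eqref{cells} give, for $\mu\in I(y)$,
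\[
a_\mu(y)=\E_x\Bigl[x_\mu\sat\Bigl(\kappa^{-1}\sum_{\nu\in I(y)}a_\nu(y)^{m-1}x_\nu\Bigr)\Bigr]+O(\delta).
\]
Averaging first over $x_\mu$ shows that the expectation lies between $0$ and $a_\mu(y)^{m-1}/\kappa$. Hence either $|a_\mu(y)|=O(\delta)$ or $|a_\mu(y)|^{m-2}\ge\kappa/2$. For odd $m$, overlaps of the second kind are positive. Let $I$ collect the indices of the second kind. Its size is bounded, so we can pass to a convergent subsequence. Lemma~\ref{hess} gives $|\nabla H_I(y)|=o(\sqrt N)$. This yields the first part of \eqref{shape} and
\begin{equation}\label{fix}
a_i=\E_x[x_i\sat(h/\kappa)].
\end{equation}
For $k\ge2$ it follows that $a_1+a_2\le\E_x|x_1+x_2|=1$.

Suppose that $w=a_i^{m-1}<\kappa$ for some $i$. Let $A=\{x:|h(x)|<\kappa\}$, let $f=\E_x\mathbf 1_A$, and put $c_j=\E_x[x_ix_j\mathbf 1_A]$, so that $c_i=f$. All but $o(N)$ sites in the cells of $A$ are free. Restrict the $i$th pattern of $I$ to these free sites and use it as a test vector in \eqref{kkt}. Since $\|\nabla^2H_I(y)\|\to0$, we obtain
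\begin{equation}\label{second}
(m-1)\sum_ja_j^{m-2}c_j^2\le\kappa f .
\end{equation}
Write $h=g+wx_i$. Let $\ell$ be the length of $(g-w,g+w)\cap(-\kappa,\kappa)$, and let $n$ count the points $g\pm w$ that lie in $(-\kappa,\kappa)$. Because $w<\kappa$, a positive $\ell$ forces $n\ge1$, so $\ell\le2wn$. By \eqref{fix},
\[
2\kappa a_i=\E_x\ell\le2w\,\E_xn=4wf .
\]
Thus $f>0$, and together with \eqref{second},
\[
(m-1)a_i^{m-2}f\le\kappa\le2a_i^{m-2}f .
\]
This is impossible for $m\ge4$. For $m=3$ it forces equality throughout, so $c_j=0$ for $j\ne i$, and $\ell=2wn$ everywhere. The latter means that when one of $g\pm w$ lies in $(-\kappa,\kappa)$, the other is $\pm\kappa$. Therefore $h=(2w-\kappa)x_i$ on $A$, and
\[
(2w-\kappa)f=\E_x[hx_i\mathbf 1_A]=\sum_ja_j^2c_j=wf .
\]
This gives $w=\kappa$, a contradiction, and proves \eqref{shape}. For $k=1$, \eqref{fix} now gives $a_1=1$.
\end{proof}

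The boundary is decided at $o(N)$ exceptional sites, which Lemma~\ref{macro} does not see. A \emph{mixture} is a binary state of the form $\zeta_p=\varphi(\xi_p^I)$ with $|I|$ bounded. Stored patterns are mixtures with $|I|=1$. By \eqref{cells}, a mixture has overlap $o(1)$ with all patterns outside $I$. Its normalized crosstalk at site $p$ is
\[
z_p=-\zeta_p\,\partial_pH_I(\zeta)/\sigma_N .
\]

\begin{lemma}\label{tails}
Let $\liminf\sigma_N>0$ and $M\le N^m$. For fixed $k,t,t'$, the following hold w.h.p.
\begin{enumerate}
\item[(i)] For every mixture with $|I|\le k$ and for $t>0$, at most $N^{(1-t^2)_++o(1)}$ sites have $z_p\ge t$. If $t<1$, each cell contains at least $N^{1-t^2-o(1)}$ such sites.
\item[(ii)] For one prescribed $(I,\varphi)$, $\max_pz_p\le1+o(1)$. If $\sigma_N$ is bounded, then $z_p\le\sqrt m+o(1)$ for all stored patterns and all $p$.
\item[(iii)] If $1<t<\sqrt m$ and $t'>1$, some stored pattern has $z_p\ge t-o(1)$ at one site and $z_j\le t'$ at all other sites.
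\end{enumerate}
If instead $\sigma_N\to0$, then w.h.p.\ $\sigma_Nz_p=o(1)$ uniformly over all sites and all mixtures with $|I|\le k$.
\end{lemma}

\begin{proof}
Condition on the patterns in $I$. A \emph{block} is a set $B$ of at most $\lfloor N/(\ln N)^{2m}\rfloor$ sites, and it is \emph{full} if it has that size. Let $\zeta^B$ be $\zeta$ with its coordinates in $B$ set to zero. For $p\in B$, put
\[
W_\mu=a_\mu(\zeta^B)^{m-1}/\sigma_N,\qquad \tilde z_p=-\zeta_p\sum_{\mu\notin I}W_\mu\xi_p^\mu .
\]
Up to a deterministic $O(N^{-m/2})$, the difference $z_p-\tilde z_p$ is a sum of independent centered polynomials of degree at most $m$. By the mean value theorem and Khintchine's inequality, its variance is at most $CM|B|N^{-m}/\sigma_N^2\le C(\ln N)^{-2m-1}$. Hypercontractivity gives $|z_p-\tilde z_p|\le(\ln N)^{-1/2}$ with overwhelming probability.

Put $v^2=1/(2\ln N)$. The sum $\sum W_\mu^2$ has mean $(1+o(1))v^2$ and standard deviation $O(v^2/\sqrt M)$. With overwhelming probability, it is therefore $(1+o(1))v^2$, and also $\max|W_\mu|\le N^{-1/2}$. Condition on such columns outside $B$. The $\tilde z_p$, $p\in B$, are then independent, and the inequalities of Hoeffding and Kolmogorov give
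\begin{equation}\label{tail}
\Prob(\tilde z_p\ge t)=N^{-t^2+o(1)}.
\end{equation}
If $\sigma_N\to0$, we omit the division by $\sigma_N$. The same estimates give $\sum W_\mu^2=o(v^2)$, so the crosstalk is $o(1)$ with overwhelming probability. There are only polynomially many mixtures, so the last assertion follows.

For (i), cover the sites by $N^{o(1)}$ blocks, and choose a full block in each cell. By \eqref{tail} and Chernoff's inequality, the stated counts hold with overwhelming probability for each mixture. Part (ii) is a union bound over $N$ sites, or over $MN\le N^m$ pairs.

For (iii), write $z_{\nu p}$ and $W_{\mu\nu}$ for the quantities at $\zeta=\xi^\nu$. Choose $0<c<\min(m-t^2,t'^2-1)$ and consider only $\nu\le M'=\lceil N^{t^2-1+c}\rceil\le M$. Using the blocks $\{p,j\}$, the expected number of triples with $p\ne j$, $z_{\nu p}\ge t-o(1)$ and $z_{\nu j}>t'$ is at most $N^{c+1-t'^2+o(1)}\to0$. It remains to find $\nu\le M'$ and $p$ with $\tilde z_{\nu p}\ge t$.

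Fix a full block $B$ and condition on the columns outside it. For a column $x=(\xi^\mu_p)_\mu$ with $p\in B$, let
\[
Y_\nu=\sum_{\mu\ne\nu}W_{\mu\nu}x_\mu,\qquad G=\overline W\sum_\mu x_\mu,\qquad\rho=\frac{(\E Z^{m-1})^2}{\E Z^{2m-2}},
\]
where $\overline W$ is the unconditional mean of $W_{\mu\nu}$ and $Z$ is standard Gaussian. Then $\tilde z_{\nu p}=-x_\nu Y_\nu$. For even $m$ we have $\rho=0$. For odd $m$, the term $G$ is a field shared by all patterns, and
\[
\rho=\frac1m\cdot\frac3{m+2}\cdots\frac{m-2}{2m-3}\le\frac1m .
\]
Given two patterns with overlap $o(1)$, the overlaps of a third pattern with them, scaled by $\sqrt N$, have asymptotically the moments of independent Gaussians. The sums over $\mu$ concentrate as above. So w.h.p., uniformly in $\nu\ne\nu'$, the conditional variance of $Y_\nu$ is $(1+o(1))v^2$, while $\operatorname{Var}G$, $\operatorname{Cov}(Y_\nu,G)$ and $\operatorname{Cov}(Y_\nu,Y_{\nu'})$ are all $(\rho+o(1))v^2$.

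Let $Y'$ be a linear form in $x$ with variance at most $(\vartheta+o(1))v^2$ and with $\operatorname{Cov}(Y_\nu,Y')=o(v^2)$. Hoeffding's inequality for $\pm tY_\nu\pm(u/\vartheta)Y'$ gives, for $u>0$,
\begin{equation}\label{two}
\Prob(|Y_\nu|\ge t,\ |Y'|\ge u)\le N^{-t^2-u^2/\vartheta+o(1)}.
\end{equation}
For small $\tau>0$, let $A_\nu=\{-x_\nu Y_\nu\ge t,\ |\rho Y_\nu-G|\le\tau\}$. By \eqref{tail} and \eqref{two} with $Y'=\rho Y_\nu-G$ and $\vartheta=1$, we have $\Prob(A_\nu)=N^{-t^2+o(1)}$. On $A_{\nu'}$ we have $|Y_{\nu'}-G|\ge(1-\rho)t-\tau$. So \eqref{two} with $Y'=Y_{\nu'}-G$ and $\vartheta=1-\rho$ gives
\[
\Prob(A_\nu\cap A_{\nu'})\le N^{-(2-\rho)t^2+2t\tau+o(1)}.
\]
The second-moment inequality now yields
\[
\Prob\Bigl(\bigcup_{\nu\le M'}A_\nu\Bigr)\ge N^{-o(1)}\min\{N^{c-1},\,N^{-\rho t^2-2t\tau}\}.
\]
Since $\rho t^2<1$, this exceeds $N^{c'-1}$ for some $c'>0$ when $\tau$ is small. The block has $N^{1-o(1)}$ independent columns, so w.h.p.\ one of them lies in some $A_\nu$.
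\end{proof}

The last ingredient is an energy barrier.

\begin{lemma}\label{barrier}
Assume \eqref{cells} and Lemma~\ref{hess}. Let $\zeta$ be a stored pattern, with $\gamma=1$, or the majority of $\xi^1,\xi^2,\xi^3$, with $\gamma=2^{1-m}$. Uniformly over $\kappa\in\mathbb R$ and $y\in Q$ with $\|y-\zeta\|_1=\alpha N\le N$,
\[
U(y)-U(\zeta)\ge N\bigl[(\gamma-\max(\kappa,0))\alpha-C\alpha^{3/2}-o(1)\bigr].
\]
If $\kappa\ge0$, then also $U(y)-U(\zeta)\le N(C\alpha+o(1))$.
\end{lemma}

\begin{proof}
Let $I$ index the one or three patterns. Their overlaps with the majority are $\frac12+o(1)$, so in both cases $\zeta_p\sum_{\mu\in I}a_\mu(\zeta)^{m-1}\xi_p^\mu\ge\gamma-o(1)$ for all $p$. Every overlap changes by at most $\alpha$ between $\zeta$ and $y$. By Taylor's formula, $\frac Nm\sum_{\mu\in I}a_\mu^m$ decreases by at least $N(\gamma\alpha-C\alpha^2-o(1))$ and by at most $C\alpha N$. As $|y-\zeta|^2\le2\alpha N$, Lemma~\ref{hess} bounds the change of $H_I$ by $C(\alpha+o(1))\sqrt\alpha\,N$. Finally, $0\le N-|y|^2\le2\alpha N$.
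\end{proof}

\begin{proof}[Proof of Theorem~\ref{poly}]
At a stored pattern, $s_p=1-\sigma_Nz_p$. Lemma~\ref{tails} therefore gives the limit of $\kst$.

We next prove the three lower bounds on $\kun$. First, the majority $\zeta$ of $\xi^1,\xi^2,\xi^3$ is unstored, and its margin is at least $2^{1-m}-\sigma-o(1)$ by Lemma~\ref{tails}(ii).

Second, fix $\kappa<0$ and a small $\alpha>0$. By Lemma~\ref{barrier}, the minimum of $U$ over $\{y\in Q:\|y-\zeta\|_1\le\alpha N\}$ is a local minimum on $Q$. On this set, Lemma~\ref{hess} gives $\partial_p^2U\le\kappa+C\alpha+o(1)<0$. The minimum is therefore binary and has margin at least $\kappa$. It is unstored, because it has overlap at least $\frac12-\alpha-o(1)$ with three patterns. Hence $\kun\ge-o(1)$.

Third, let $0<\kappa<\min(\sqrt m\,\sigma-1,1-\sigma)$. Apply Lemma~\ref{tails}(iii) with $t=(1+\kappa)/\sigma$ and $t'=(1-\kappa)/\sigma$, and flip the exceptional site of the pattern it provides. By \eqref{split} and Lemma~\ref{hess}, each coordinate of $\nabla H$ changes by $o(1)$. The result is an unstored state with margin at least $\kappa-o(1)$.

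For the upper bound, fix $\kappa$ larger than the claimed limit, so that $\kappa>0$. By a diagonal argument, we may restrict to tasks on which \eqref{cells}, Lemma~\ref{hess} and the counts and upper bounds of Lemma~\ref{tails} hold for all fixed parameters. Suppose that, along a sequence of such tasks, an unstored $\eta$ has $s(\eta)\ge\kappa$. Apply Lemma~\ref{macro} to $\eta$. Since $\eta$ is binary, \eqref{shape} gives $k\ge1$ and $\gamma:=\min_x|h(x)|\ge\kappa$. It also shows that $\eta$ differs from the mixture $\zeta_p=\sgn h(\xi_p^I)$ on a set $D$ of $o(N)$ sites. By \eqref{fix}, flipping $x_i$ changes the sign of $h$ at some $x$, so $\gamma\le a_i^{m-1}$ for each $i$. Thus $\gamma\le2^{1-m}$ if $k\ge2$. If $k=1$, then $\gamma=1$ and $\zeta$ is stored.

Let $\Delta=\nabla H_I(\eta)-\nabla H_I(\zeta)$. Lemma~\ref{hess} gives $|\Delta|^2\le o(1)|D|$. For fixed small $\tau>0$, the set $D'=\{p:|\Delta_p|>\tau\}$ therefore has at most $|D|/2$ elements. By \eqref{split},
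\[
\Bigl|\zeta_p\partial_pH(\eta)-\bigl(|h(\xi_p^I)|-\sigma_Nz_p\bigr)\Bigr|\le2\tau\qquad(p\notin D').
\]
The quantity $\zeta_p\partial_pH(\eta)$ is at most $-\kappa$ on $D$ and at least $\kappa$ off $D$. In particular,
\begin{equation}\label{flipped}
\sigma_Nz_p\ge\gamma+\kappa-2\tau\qquad(p\in D\setminus D').
\end{equation}

We claim that $\kappa\le\gamma-\sigma$. This is known for $\sigma=0$. If it fails for $\sigma>0$, choose $\tau$ so small that
\[
0<t_1:=\frac{\gamma-\kappa+4\tau}{\sigma}<\min(1,t_2),\qquad t_2:=\frac{\gamma+\kappa-4\tau}{\sigma}.
\]
Take a cell with $|h|=\gamma$. Each of its sites with $z_p\ge t_1$ must lie in $D\cup D'$. On the other hand, \eqref{flipped} shows that at least half of the sites of $D$ have $z_p\ge t_2$. Lemma~\ref{tails}(i) gives
\[
N^{1-t_1^2-o(1)}\le\tfrac32|D|\le N^{(1-t_2^2)_++o(1)},
\]
which is false. This proves the claim.

If $k\ge2$, the claim gives $\kappa\le2^{1-m}-\sigma$. If $k=1$, it gives $\kappa\le1-\sigma$. In that case $D\ne\emptyset$, so \eqref{flipped} and Lemma~\ref{tails}(ii), with $\tau\downarrow0$, also give $\kappa\le\sqrt m\,\sigma-1$. Both cases contradict the choice of $\kappa$, and \eqref{curve} follows.

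For $\sigma<m^{-1/2}$, the first limit in \eqref{curve} exceeds the second, because $\sqrt m<2^{m-1}$. For $\sigma>m^{-1/2}$, the first is negative and the second is not. Finally, if $\sigma_N\to\infty$, Lemma~\ref{tails}(iii) gives $\kst\le-(\sqrt m-o(1))\sigma_N$, while the majority has margin at least $-(1+o(1))\sigma_N$.
\end{proof}

\subsection*{The exponential model}

We now turn to the exponential model below its MP--SG boundary. Put $q=e^{-2}$ and $R_N=N^{-1}\log_2M$.

\begin{theorem}\label{expo}
Let $M\le c^N$ for some $c<e^2/\cosh2=2/(1+q^2)$.
\begin{enumerate}
\item[(a)] If $R_N\to R$ and $1-\frac1k<R<1-\frac1{k+1}$ for an integer $k\ge1$, then in probability
\[
\kst\to1-(k-1)q,\qquad\kun\to(k-2)_+\,q .
\]
\item[(b)] If $MN2^{-5N/6}\to t\in[0,\infty]$, then
\[
\lim\Prob(\kun<\kst)=\lim\Prob(\kun<0.43<\kst)=e^{-t^6/720}.
\]
\end{enumerate}
\end{theorem}

The two margins approach each other in steps. They leave a gap exactly when $2k-3<e^2$, so the exponent $5/6$ comes from the inequalities $7<e^2<9$. The choice of field matters here. The centered field of Ref.~\cite{liuli} corresponds to $\kappa=\frac12+o(1)$. Since $1-4q<\frac12$, it loses exact memory at $2^{4N/5}\approx1.741^N$, before the MP begins.

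\begin{proof}
We first reduce the margins to local sums. Let $d$ be Hamming distance, let $r=\lceil\ln N\rceil$, and let $\mathcal B(\eta)$ be the ball of radius $r$ about $\eta$. It has at most $(N+1)^r=e^{o(N)}$ points. The quantity $s_p(\eta)$ is the centered sum of the terms $q^{d(\eta,\xi^\mu)}\xi_p^\mu\eta_p$.

The terms with $d>r$ are bounded by $N^{-2}$. Their second moments sum to at most $M((1+q^2)/2)^N$, which is exponentially small. The terms with $d\le r$ have total mean at most $M2^{-N}(N+1)^r=o(1)$ in absolute value. Bernstein's inequality with $x=N$ and a union bound give, w.h.p.\ and uniformly in $\eta$ and $p$,
\begin{equation}\label{local}
s_p(\eta)=\sum_{\mu:\,\xi^\mu\in\mathcal B(\eta)}q^{d(\eta,\xi^\mu)}\xi_p^\mu\eta_p+o(1).
\end{equation}

Next we determine which clusters occur, counting patterns with multiplicity. Suppose that $\mathcal B(\eta)$ contains exactly $j$ patterns. Call $\eta$ a \emph{$j$-star} if they are distinct neighbors of $\eta$. Call it a \emph{$j$-stack} if one of them equals $\eta$ and the others all equal one neighbor of $\eta$. By \eqref{local}, a $j$-star is unstored with margin $(j-2)q+o(1)$, and a $j$-stack is stored with margin $1-(j-1)q+o(1)$.

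Assume that $R_N\to R$. The number $Z_j$ of balls with at least $j$ patterns satisfies
\[
\E Z_j\le2^N\bigl(M2^{-N}(N+1)^r\bigr)^j=2^{N(1-j(1-R))+o(N)}.
\]
So if $R<1-1/j$, w.h.p.\ no ball has $j$ patterns.

If $R>1-1/j$, then w.h.p.\ both $j$-stars and $j$-stacks exist. To see this, choose $2^N/(N+1)^2$ or more centers at mutual distance at least $3$. Keep the first $\operatorname{Poisson}(M/2)$ patterns, which w.h.p.\ are among the $M$ stored ones. The occupation numbers of the vertices are now independent Poisson variables of mean $M2^{-N-1}$. Hence w.h.p.\ at least $2^{N(1-j(1-R))-o(N)}$ centers carry the $j$ required patterns. By Markov's inequality, $Z_{j+1}$ is w.h.p.\ exponentially smaller. One of these centers therefore has no further pattern in its ball.

For (a), every ball has at most $k$ patterns, so \eqref{local} gives $\kst\ge1-(k-1)q-o(1)$. Let $\eta$ be unstored. If its ball is empty, its margin is $o(1)$. Otherwise take a nearest pattern, at distance $d\ge1$, and a site $p$ where it differs from $\eta$. Then
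\[
s_p(\eta)\le-q^d+(k-1)q^d+o(1)\le(k-2)_+q+o(1).
\]
These bounds are attained by a $k$-stack, and by a $k$-star or an empty ball. Empty balls exist because $M(N+1)^r<2^N$.

For (b), first let $t<\infty$. W.h.p.\ every ball has at most six patterns. Let $X$ count the six-element index sets whose patterns are distinct neighbors of a common vertex. That vertex is their majority and so is unique, whence
\[
\E X=\binom M6\,2^{-5N}N(N-1)\cdots(N-5)\to t^6/720 .
\]
In the Chen--Stein bound, let two index sets be neighbors if they intersect. Then $b_1=O((\E X)^2/M)\to0$. Two distinct intersecting sets counted by $X$ put between $7$ and $11$ patterns in a ball of radius $3$, so
\[
b_2=O\Bigl(\sum_{n=7}^{11}2^N\bigl(M2^{-N}(N+1)^3\bigr)^n\Bigr)\to0 .
\]
Thus $\Prob(X=0)\to e^{-t^6/720}$.

The probability that five patterns all equal one neighbor of a sixth is at most $M^6N2^{-5N}=O(N^{-5})$. Outside this event, at most four terms of \eqref{local} at a stored pattern equal $-q$, and the others are at least $-q^2$. Hence
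\[
\kst\ge1-4q-q^2-o(1)>0.44 .
\]
Suppose that $X=0$, and let an unstored $\eta$ have $n$ patterns at distance one. Up to $o(1)$, its margin is at most $6q^2$ if $n=0$, and at most $(n-2)q+(6-n)q^2$ if $1\le n\le5$. If $n=6$, two of the six coincide and the margin is at most $2q$. Hence
\[
\kun\le3q+q^2+o(1)<0.425 ,
\]
and $\kappa=0.43$ gives exact memory.

If $t>0$ and $X\ge1$, there is a $6$-star. There is also a $5$-stack, since $R=5/6>4/5$. Therefore
\begin{equation}\label{fail}
\kun\ge4q-o(1)>0.54,\qquad\kst\le1-4q+o(1)<0.46 .
\end{equation}
This proves (b) for finite $t$.

For $t=\infty$, pass to a subsequence with $R_N\to R\ge5/6$. A $5$-stack exists w.h.p., and so does a $6$-star if $R>5/6$. If $R=5/6$, balls still have at most six patterns, and $X\ge1$ w.h.p.\ because $X$ is nondecreasing in $M$. In each case \eqref{fail} holds.
\end{proof}

\section{Modulation}

Exact memory guarantees that a stable binary output is a stored pattern. It does not exclude attractors in which some oscillators rest at intermediate phases. We now determine when these can be removed as well. Precisely, the landscape is \emph{clean} if all stored patterns are stable and there is exactly one other semistable state. That state must be stable and satisfy $|y|<1$, and we call it \emph{blank}.

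This property controls the dynamics globally. Every trajectory of an analytic gradient flow on the torus converges to an equilibrium~\cite{loj}. For a $C^1$ map with invertible differential, the points attracted to fixed points with an eigenvalue of modulus greater than one form a null set~\cite[Thm.~2]{lee}. Apply this to the time-one map. In a clean landscape, almost every trajectory then ends at a stored pattern or at the blank state.

We first consider the polynomial model.

\begin{theorem}\label{polyclean}
Let $M\ge3$ and $\sigma_N\to\sigma\in[0,\infty)$.
\begin{enumerate}
\item[(a)] For fixed $\kappa$ with $2^{1-m}<\kappa<1-\sqrt m\,\sigma$, the landscape is w.h.p.\ clean, with blank state $y=0$. Moreover, there is $\chi=\chi(m,\kappa)>0$ such that w.h.p., for every stored pattern, almost every initial state with overlap at least $1-2\chi$ converges to that pattern.
\item[(b)] If $\sigma>(1-2^{1-m})/\sqrt m$, then w.h.p.\ no real $\kappa$ gives a clean landscape.
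\end{enumerate}
\end{theorem}

\begin{proof}
(a) The stored patterns are stable by Theorem~\ref{poly}. The state $0$ is stable because $\nabla H$ and $\nabla^2H$ vanish there. Suppose that other semistable states exist along a sequence of tasks as in Lemma~\ref{macro}, with $\kst\to1-\sqrt m\,\sigma$. Since $\kappa>2^{1-m}$, that lemma gives $k\le1$. If $k=0$, then \eqref{kkt} and Lemma~\ref{hess} give $|y|\le|\nabla H(y)|/\kappa\le o(1)|y|$, so $y=0$.

If $k=1$, then $y$ has overlap $1-o(1)$ with a stored pattern $\xi$. Let $D=\{p:y_p\ne\xi_p\}$ and $\Delta=\nabla H_I(y)-\nabla H_I(\xi)$. For $p\in D$, \eqref{kkt} gives $\xi_p\partial_pH(y)<\kappa$, whereas $\xi_p\partial_pH(\xi)\ge\kst$. By \eqref{split}, $|\Delta_p|\ge c$ on $D$ for some constant $c>0$. Lemma~\ref{hess} now gives
\[
c^2|D|\le|\Delta|^2\le o(1)|y-\xi|^2\le o(1)|D| ,
\]
so $y=\xi$. Hence the landscape is clean.

By Lemma~\ref{barrier}, for a small fixed $\alpha$, the energy on the $\ell^1$-sphere of radius $\alpha N$ about $\xi$ exceeds $U(\xi)+(1-\kappa)\alpha N/2$. A state with overlap at least $1-2\chi$ lies within $\ell^1$-distance $2\chi N$ of $\xi$ and has energy at most $U(\xi)+N(2C\chi+o(1))$. For small $\chi$, its trajectory cannot reach the sphere. The only semistable state inside the sphere is $\xi$.

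(b) Choose $\kappa_0$ with $1-\sqrt m\,\sigma<\kappa_0<2^{1-m}$. W.h.p.\ every $\kappa\ge\kappa_0$ makes some stored pattern unstable. For all $\kappa\le\kappa_0$ at once, Lemma~\ref{barrier} gives a local minimum within $\ell^1$-distance $\alpha N$ of the majority of $\xi^1,\xi^2,\xi^3$, where $\alpha$ is small and fixed. It has overlap at least $\frac12-\alpha-o(1)$ with three patterns, so it is neither stored nor blank.
\end{proof}

Between the two polynomial boundaries in Table~\ref{tab}, a field that gives exact memory thus leaves a local minimum near the majority. This minimum is not binary, so it can be recognized as spurious from the output alone.

The exponential model has no such intermediate range. The reason is deterministic, and the baseline field suffices without compensation.

\begin{theorem}\label{expoclean}
In the exponential model, take any patterns that do not all agree at any one site, and let $\lambda=\kappa+\bar s>NMe^{\sqrt N-N}$. Then there is exactly one non-binary semistable state. It is stable and satisfies $|y|<1$.

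Consequently, under the hypotheses of Theorem~\ref{expo}(b) and with $M\ge2\log_2N$, the probability that some $\kappa$ gives a clean landscape tends to $e^{-t^6/720}$. The choice $\kappa=0.43$ attains this limit.
\end{theorem}

\begin{proof}
Write $\Phi=\sum_\mu w_\mu$ with $w_\mu=e^{\langle\xi^\mu,y\rangle-N}$. For every $p$ we have $\partial_p^2\Phi=\Phi$ and $|\partial_p\Phi|<\Phi$. Let $y$ be semistable with a free site. The second-order condition in \eqref{kkt} gives $\Phi(y)\le\lambda$. A site that is not free would need $y_p\partial_p\Phi\ge\lambda$, which is impossible. So all sites are free, $\nabla\Phi=\lambda y$, and $\|\nabla^2\Phi\|\le\lambda$. By the Cauchy--Schwarz inequality,
\[
\lambda^2|y|^4=\Bigl(\sum_\mu w_\mu\langle\xi^\mu,y\rangle\Bigr)^2\le\Phi\cdot y^\top\nabla^2\Phi\,y\le\lambda^2|y|^2 .
\]
Hence $|y|\le1$. On the unit ball, $\Phi\le Me^{\sqrt N-N}$ and $\|\nabla^2\Phi\|\le N\Phi<\lambda$, so $\nabla^2U$ is positive definite. On the unit sphere, $\langle y,\nabla U\rangle\ge\lambda-\sqrt N\,\Phi>0$. Thus $U$ has exactly one critical point in the ball, and it is an interior nondegenerate minimum.

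For random patterns, the probability that all agree at some site is at most $N2^{1-M}\le2/N$. Also $NMe^{\sqrt N-N}\to0$ for $M\le2^N$. So for $\kappa=0.43$, exact memory w.h.p.\ implies a clean landscape. The converse implication always holds, and Theorem~\ref{expo}(b) completes the proof.
\end{proof}

For $2\log_2N\le M=o(2^{5N/6}/N)$, the attractors of the exponential network with $\kappa=0.43$ are therefore w.h.p.\ the stored patterns and one blank state. Unlike Theorem~\ref{polyclean}(a), this result gives no lower bound on the size of the basins.

\section{Circuit implementation}

The energies \eqref{U} use only auxiliary fields that are already present in the circuit of Ref.~\cite{liuli}. For the odd and exponential models, the auxiliary module is a linear feedback $-(\kappa+\bar s)\cos\theta_p$ whose gain depends on $N$ and $M$ but not on the patterns. The even model uses the feedback $-\kappa\cos\theta_p$ together with the self-energy module.

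The limits in Theorems~\ref{poly} and~\ref{expo} give the tolerance on this gain. For example, the exponential model at rates $4/5<R<5/6$ admits every fixed $\kappa$ between $3e^{-2}\approx0.406$ and $1-4e^{-2}\approx0.459$. The width of this interval does not depend on $N$. In the MP, however, $\bar s$ grows exponentially, so the relative precision required of the gain becomes correspondingly severe.

\begingroup\small
\begin{thebibliography}{99}
\bibitem{hopfield} J.~J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. \emph{Proc. Natl. Acad. Sci. USA}, 79:2554--2558, 1982.
\bibitem{baldi} P.~Baldi and S.~S. Venkatesh. Number of stable points for spin-glasses and neural networks of higher orders. \emph{Phys. Rev. Lett.}, 58:913--916, 1987.
\bibitem{krotov} D.~Krotov and J.~J. Hopfield. Dense associative memory for pattern recognition. \emph{Adv. Neural Inf. Process. Syst.}, 29:1172--1180, 2016.
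\bibitem{demircigil} M.~Demircigil, J.~Heusel, M.~L\"owe, S.~Upgang, and F.~Vermet. On a model of associative memory with huge storage capacity. \emph{J. Stat. Phys.}, 168:288--299, 2017.
\bibitem{ags} D.~J. Amit, H.~Gutfreund, and H.~Sompolinsky. Spin-glass models of neural networks. \emph{Phys. Rev. A}, 32:1007--1018, 1985.
\bibitem{gayrard} V.~Gayrard. Mixed memories in Hopfield networks. arXiv:2504.04879, 2025.
\bibitem{roudi} Y.~Roudi and A.~Treves. Disappearance of spurious states in analog associative memories. arXiv:cond-mat/0302029, 2003.
\bibitem{nishikawa} T.~Nishikawa, Y.-C. Lai, and F.~C. Hoppensteadt. Capacity of oscillatory associative-memory networks with error-free retrieval. \emph{Phys. Rev. Lett.}, 92:108101, 2004.
\bibitem{zhao} X.~Zhao, Z.~Li, and X.~Xue. Stability in a Hebbian network of Kuramoto oscillators with second-order couplings for binary pattern retrieve. \emph{SIAM J. Appl. Dyn. Syst.}, 19:1124--1159, 2020.
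\bibitem{lizhaozhou} Z.~Li, X.~Zhao, and X.~Zhou. Enhanced error-free retrieval in Kuramoto-type associative-memory networks via two-memory configuration. arXiv:2505.12223, 2025.
\bibitem{zhaozhou} X.~Zhao and X.~Zhou. Morse index classification and landscape of Kuramoto system for Hebbian-based binary pattern recognition. arXiv:2508.21310, 2025.
\bibitem{ogranovich} A.~Ogranovich, T.~Guo, A.~R. Venkatakrishnan, M.~Shapiro, F.~Bullo, and F.~Pasqualetti. Oscillator-based associative memory with exponential capacity: theory, algorithms, and hardware implementation. arXiv:2604.01469, 2026.
\bibitem{liuli} S.~Liu and Z.~Li. Phase transitions and modulation in dense oscillatory associative memories. arXiv:2609.14389, 2026.
\bibitem{lizhao} Z.~Li and X.~Zhao. Associative-memory network of Winfree-type oscillators and binary pattern retrieval: theory and algorithm. \emph{Proc. R. Soc. A}, 481:20250154, 2025.
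\bibitem{newman} C.~M. Newman. Memory capacity in neural network models: rigorous lower bounds. \emph{Neural Networks}, 1:223--238, 1988.
\bibitem{komlos} J.~Koml\'os and R.~Paturi. Convergence results in an associative memory model. \emph{Neural Networks}, 1:239--250, 1988.
\bibitem{guruswami} V.~Guruswami, J.~Mosheiff, N.~Resch, S.~Silas, and M.~Wootters. Threshold rates for properties of random codes. \emph{IEEE Trans. Inf. Theory}, 68:905--922, 2022.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{agg} R.~Arratia, L.~Goldstein, and L.~Gordon. Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.}, 17:9--25, 1989.
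\bibitem{loj} S.~\L ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. In \emph{Seminari di Geometria 1982--1983}, pages 115--117. Universit\`a di Bologna, 1984.
\bibitem{lee} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176:311--337, 2019.
\end{thebibliography}
\endgroup
\end{document}
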